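# The Price of Small Drift in Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Bandits with Knapsacks* (BwK) a player repeatedly chooses actions under global budget constraints. No-regret learning is possible in stochastic environments and impossible in adversarial ones. Fikioris and Tardos connected the two cases through *Approximately Stationary BwK*, where every expected reward and consumption varies over time by a bounded factor. When this factor is $1\pm\varepsilon$, their algorithm loses an $O(\varepsilon)$ fraction of the reward of the best fixed distribution of actions, and this order is necessary in the worst case.

We ask which instances actually pay this price. For every instance, with any number of resources, we show that the optimal loss as $\varepsilon\to0$ is $0$, $\Theta(\varepsilon^2)$ or $\Theta(\varepsilon)$, and we give an exact criterion for each case. Almost every instance with diminishing returns to the budget has at most quadratic loss. For fixed $\varepsilon$, we determine up to absolute constants the worst-case loss among instances with any given reward-versus-budget function. An algorithm that knows neither the instance nor $\varepsilon$ attains it. For dynamic pricing with a binding supply and a smooth, strictly concave revenue curve, the optimal loss is $\Theta(\varepsilon^{3/2})$.

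## 1 Introduction

*Bandits with Knapsacks* (BwK), introduced in [BKS13], adds budgets to the multi-armed bandit problem. Every action yields a reward and consumes resources, and rewards stop once a resource runs out. Bidding with a budget and selling a limited supply are the standard examples. If the rounds are i.i.d., the player can match the best fixed distribution of actions up to sublinear regret. If they are adversarial, she can guarantee only a fraction of its reward [ISSS19].

Fikioris and Tardos [FT23] studied the range between these extremes. They call an adversary $(\sigma_r,\sigma_c)$-stationary if no expected reward falls below $\sigma_r$ times its own maximum over time, and the same holds for consumptions with $\sigma_c$. With per-round budget $\rho$, they guarantee a $\rho+\sigma_r(\sigma_c-\rho)^+$ fraction of the benchmark. If all expectations stay within a factor $1\pm\varepsilon$ of some stochastic instance, this fraction is $1-\Theta(\varepsilon)$. Their impossibility theorem has the same form.

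The instance behind that theorem is special: it has one useful action, so its reward is proportional to its budget. A bidder or a seller typically faces diminishing returns instead. This leads to our question. **Given the instance around which the environment drifts, how much does a drift of size $\varepsilon$ cost?**

The cost is usually of lower order than $\varepsilon$. A fixed distribution that runs for the whole horizon beats a player who spends evenly only if it happens to spend more when resources are worth more. Its advantage is at most a covariance between its spending and the shadow prices of the resources. When both move little, their covariance is the product of two small quantities.

**Overview of our results.** In Section 3 we define the *loss* $\ell_I(\varepsilon)$. It is the relative shortfall of the best algorithm, for long horizons, when the environment stays within a factor $1\pm\varepsilon$ of an instance $I$. All our guarantees hold with bandit feedback against an adaptive adversary.

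In Sections 4 and 5 we analyze an algorithm that spends evenly and knows neither $I$ nor $\varepsilon$. Its loss is at most
$$5\varepsilon\, w(\varepsilon)+7\varepsilon\,\nu(14\varepsilon)$$
(Theorem 5.4). Here $w$ is the normalized diameter of the set of near-optimal shadow prices, and $\nu$ measures how much of the horizon can be left unused. Both depend only on the *value function* of $I$, which gives the optimal reward as a function of the budget. The bound is $O(\varepsilon^2)$ if shadow prices are unique and returns are diminishing. The algorithm also keeps the fraction $\rho+\sigma_r(\sigma_c-\rho)^+$ of [FT23], although its additive regret is $\tilde O(T^{3/4})$ rather than $\tilde O(\sqrt T)$.

In Section 6 we show that the bound is tight for every value function, up to absolute constants in the loss and in the argument of $\nu$ (Theorem 6.2). We also show that the optimal loss in dynamic pricing is $\Theta(\varepsilon^{3/2})$ (Theorem 6.3).

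In Section 7 we fix the whole instance and classify its loss as $\varepsilon\to0$ (Theorem 7.2). Call an action *undecided* if optimal solutions of the instance's linear program disagree on its probability. Call a resource *undecided* if optimal dual solutions disagree on its price.

| Instance | Optimal loss |
|---|---|
| Every action of maximum reward is strictly within budget | $0$ |
| Some optimal solution plays the null action, or an undecided action consumes an undecided resource | $\Theta(\varepsilon)$ |
| Every other instance | $\Theta(\varepsilon^2)$ |

In the last case, an algorithm that knows $I$ and $\varepsilon$ has regret $O(\varepsilon^2T+\sqrt{T\log T})$. Thus $\tilde O(\sqrt T)$ regret survives a drift of size $T^{-1/4}$, where linear bounds allow only $T^{-1/2}$. Finally, one algorithm can attain the whole table if it is told $\varepsilon$ alone, and none can if it is told nothing (Theorem 7.3).

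**Related work.** The closest work is [FT23], whose model and benchmark we use. Adversarial BwK is studied in [ISSS19, KS20, CCK22]. We use the Lagrangian approach of [ISSS19] with the dual domain of [CCK22].

Several papers bound regret by the total deviation of the environment from a stationary one. Examples are [LJL22] for BwK, [JLZ20, BLM23] for online allocation, and [SKC+26] for bandits with soft constraints. These bounds are at least linear in the deviation, which can be of order $\varepsilon T$ here. The first three papers use stronger, time-varying benchmarks, about which we make no claim.

Learning against benchmarks that spend at a prescribed rate is studied in [SSF23, BLM+25, SCM+25]. Our Lemma 4.1 is a version for several resources of the window guarantee of [BLM+25], and we regard it as a tool rather than a contribution. Shadow prices are used in [LJL22] to compare per-round linear programs with a global one. Their bound depends on the size of the prices, and ours on how far the prices can move.

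In i.i.d. environments, non-degeneracy is known to allow regret below $\sqrt T$ [JK12, SS21, LSY21]. Our classification is a counterpart for adversarial drift. It is motivated by the classical formula for the first-order change in the value of a linear program [Mil56, Wil63]. Our lower bounds use two phases, like the spend-or-save example of [ISSS19] and the example of [MTY09] for long-term constraints.

## 2 Bandits with Knapsacks

There are $T$ rounds, $K\le T$ actions and $d$ resources, each with budget $B=\rho T$. In round $t$ the adversary draws rewards $R_t(a)\in[0,1]$ and consumptions $C_t(a)\in[0,1]^d$ from a distribution that may depend on all earlier actions and outcomes. We write $r_t(a)$ and $c_t(a)$ for their expectations given this history. The player simultaneously picks $A_t$ and then observes $R_t(A_t)$ and $C_t(A_t)$. A null action $\bot$ has no reward and no consumption. We extend functions of actions linearly to distributions, and $|\cdot|$ denotes the $\ell_1$ norm.

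Let $T_A$ be the last round after which no budget is exceeded. The player's reward is $\mathtt{REW}=\sum_{t\le T_A}R_t(A_t)$. For the analysis, we let the interaction continue without rewards after $T_A$. The benchmark is the best fixed distribution, which may stop early:
$$\mathtt{OPT_{FD}}=\max_{T^*\le T,\ A^*\in\Delta([K])}\Big\{\sum_{t\le T^*}r_t(A^*)\ :\ \sum_{t\le T^*}c_t(A^*)\le B\mathbf 1\Big\}.$$

An *instance* $J=(r_J,c_J)$ lists an expected reward and consumption for every action. Its *value function* is
$$V_J(b)=\max\{r_J(p):p\in\Delta([K]),\ c_J(p)\le b\},$$
and we set $v_J=V_J(\rho\mathbf 1)$. The function $\phi_J(x)=xV_J(\rho\mathbf 1/x)$ is the optimal reward, divided by $T$, with budget $B$ and $xT$ rounds. For shadow prices $\lambda\in\mathbb R^d_{\ge0}$ let
$$\mu_J(\lambda)=\max_a\{r_J(a)-\lambda\cdot c_J(a)\}\ge0,\qquad D_J(\lambda)=\rho|\lambda|+\mu_J(\lambda).$$
Linear programming duality gives
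$$V_J(b)=\min_{\lambda\ge0}\{\lambda\cdot b+\mu_J(\lambda)\},\qquad \phi_J(x)=\min_{\lambda\ge0}\{\rho|\lambda|+x\mu_J(\lambda)\}.\tag{1}$$
In particular, $v_J=\min D_J$, and $\phi_J$ is concave and nondecreasing. Playing a distribution with probability $1/\beta$, and $\bot$ otherwise, shows that for $\beta\ge1$
$$r_{J'}\ge\alpha r_J\ \text{ and }\ c_{J'}\le\beta c_J\quad\Longrightarrow\quad V_{J'}\ge(\alpha/\beta)V_J.\tag{2}$$

## 3 Drift around an instance

Fix a *reference instance* $I=(r,c)$, whose quantities we write without a subscript. We assume that it has a non-null action and that all non-null actions have positive reward. To leave room for perturbations inside $[0,1]$, we scale so that its entries are at most $1/2$ and $\rho\le1/4$. Throughout, $0<\varepsilon\le1/10$ and $\kappa=\frac{1+\varepsilon}{1-\varepsilon}$.

**Definition 3.1.** An instance is *$\varepsilon$-close* to $I$ if each of its entries lies between $1-\varepsilon$ and $1+\varepsilon$ times the corresponding entry of $I$. An adversary is an *$\varepsilon$-drift* of $I$ if $(r_t,c_t)$ is $\varepsilon$-close to $I$ in every round of every history. The *optimal loss* is
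$$\ell_I(\varepsilon)=\limsup_{T\to\infty}\ \inf_{\text{algorithms}}\ \sup_{\varepsilon\text{-drifts of }I}\ \frac{\mathbb E[\mathtt{OPT_{FD}}-\mathtt{REW}]}{vT}.$$
The loss of a given algorithm is defined in the same way without the infimum.

**Remark 3.1.** An $\varepsilon$-drift is $(1/\kappa,1/\kappa)$-stationary. Conversely, every history of a $(1/\kappa,1/\kappa)$-stationary adversary stays $\varepsilon$-close to the instance formed by the midpoints of its ranges. By (2), every $\varepsilon$-close $J$ satisfies $\phi/\kappa\le\phi_J\le\kappa\phi$. Hence $\mathtt{OPT_{FD}}$ is within a factor $\kappa$ of $vT$, and a loss of $\ell$ corresponds to a $1-\Theta(\ell)$ fraction of the benchmark.

**Definition 3.2.** For $s\ge0$ let $\Lambda(s)=\{\lambda\ge0:D(\lambda)\le(1+s)v\}$, and define
$$w(s)=\frac\rho v\max_{\lambda,\lambda'\in\Lambda(s)}|\lambda-\lambda'|,\qquad \nu(s)=\sup\{1-x:\ 0<x\le1,\ \phi(x)\ge(1-s)\phi(2)\},$$
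where $\sup\emptyset=0$.

Both quantities depend only on $V$ and $\rho$, since $\mu(\lambda)=\max_{b\ge0}\{V(b)-\lambda\cdot b\}$. We have $\nu(s)=0$ whenever $v<2(1-s)V(\rho\mathbf 1/2)$, a mild form of diminishing returns. We always have $w(s)\le2(1+s)$. Contracting $\Lambda(ks)$ toward a minimizer of the convex function $D$ gives $w(ks)\le kw(s)$ for $k\ge1$.

Let $P^*$ be the set of optimal distributions for $V(\rho\mathbf 1)$, and let $\Lambda^*=\Lambda(0)$. We call $I$ *idle* if some $p\in P^*$ has $p(\bot)>0$. Equivalently, $I$ is not idle exactly when $V(t\rho\mathbf 1)<tv$ for all $t>1$.

Hoffman's theorem [Hof52] states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So there is a constant $H\ge2/\rho$, depending on $I$ and $\rho$, such that for all distributions $p$, all $s\ge0$ and all $\lambda\ge0$,
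$$c(p)\le(\rho+s)\mathbf 1\ \text{ and }\ r(p)\ge v-s\quad\Longrightarrow\quad\operatorname{dist}(p,P^*)\le Hs,\tag{3}$$
$$\operatorname{dist}(\lambda,\Lambda^*)\le H\,(D(\lambda)-v).\tag{4}$$

## 4 An algorithm that spends evenly

We use two standard learners.

- EXP3.P, with $M$ actions, $n$ rounds and rewards in an interval of length $L$, has regret $O(L\sqrt{Mn\log(Mn/\delta)})$ with probability $1-\delta$ against an adaptive adversary [ACFS02, BC12].
- Hedge, over the convex hull of $M$ points with $m$ linear costs of range $L$, has regret $O(L\sqrt{m\log M})$ on every prefix [FS97].

> **Algorithm 1 (even spending).** Split the rounds into consecutive batches $\mathcal T_1,\dots,\mathcal T_m$ of length $n=\lceil\sqrt{KT}\rceil$; the last may be shorter. For each batch $j$:
>
> 1. Get $\lambda_j$ from Hedge over the convex hull of $0,e_1/\rho,\dots,e_d/\rho$.
> 2. Play the batch with a fresh copy of EXP3.P, using the rewards $R_t(a)-\lambda_j\cdot C_t(a)$.
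> 3. Give Hedge the cost function $G_j(\lambda)=\sum_{t\in\mathcal T_j}\big[R_t(A_t)+\lambda\cdot(\rho\mathbf 1-C_t(A_t))\big]$.

The shadow prices are fixed within a batch, so the adversary cannot correlate that batch's consumptions with them. Let $I_j$ be the average of $(r_t,c_t)$ over $\mathcal T_j$, and let $v_j=v_{I_j}$ and $\pi_j=|\mathcal T_j|/T$.

**Lemma 4.1.** Against any adversary, with probability at least $1-\delta$, Algorithm 1 achieves
$$\mathtt{REW}\ge T\sum_j\pi_jv_j-\mathtt{Reg},\qquad \mathtt{Reg}=O\Big(\rho^{-1}K^{1/4}T^{3/4}\sqrt{\log(dT/\delta)}\Big).$$

The proof is in Appendix A. Note that $T\sum_j\pi_jv_j\ge\sum_tr_t(A)$ for every distribution $A$ with $c_t(A)\le\rho\mathbf 1$ in all rounds. This is the only property of the algorithm used in [FT23, Theorem 5.2]. So Algorithm 1 also earns a $\rho+\sigma_r(\sigma_c-\rho)^+$ fraction of $\mathtt{OPT_{FD}}$, up to $\mathtt{Reg}$.

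## 5 Guarantees of Algorithm 1 under drift

Fix a history that stays $\varepsilon$-close to $I$. Let $\bar I$ be the average of $(r_t,c_t)$ over all rounds, and let $\bar v=v_{\bar I}$. Then $T\bar v$ is the best reward of a fixed distribution that does not stop early. We compare both the algorithm and the benchmark with $\bar v$. The proofs are in Appendix B.

We first locate the shadow prices of nearby instances.

**Lemma 5.1.** If $J$ is $\varepsilon$-close to $I$ and $\lambda$ minimizes $D_J$, then $\kappa\lambda\in\Lambda(5\varepsilon)$.

The next lemma is the covariance bound from the introduction. Across batches, the spending of a fixed feasible distribution moves by $O(\varepsilon\rho)$, and the optimal shadow prices move by $O(w(\varepsilon)v/\rho)$.

**Lemma 5.2.** $\bar v-\sum_j\pi_jv_j\le5\varepsilon\,w(\varepsilon)\,v$.

Skipping a $y$ fraction of the rounds gains the benchmark at most an $O(\varepsilon y)$ fraction of its reward. It gains nothing unless extra rounds are almost worthless.

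**Lemma 5.3.** $\mathtt{OPT_{FD}}/T-\bar v\le7\varepsilon\,\nu(14\varepsilon)\,v$.

Adding Lemmas 4.1, 5.2 and 5.3 gives the main guarantee.

**Theorem 5.4.** Against any $\varepsilon$-drift of any instance $I$, with probability at least $1-\delta$, Algorithm 1 achieves
$$\mathtt{REW}\ge\mathtt{OPT_{FD}}-\big(5\varepsilon\,w(\varepsilon)+7\varepsilon\,\nu(14\varepsilon)\big)vT-\mathtt{Reg}.$$

Lemmas 5.2 and 5.3 hold history by history, so $I$ and $\varepsilon$ may even be chosen in hindsight.

**Corollary 5.5.**

(a) If $I$ is not idle and $\Lambda^*$ is a single point, Algorithm 1 has loss $O(\varepsilon^2)$, with a constant depending on $I$ and $\rho$.

(b) Let $d=1$, and suppose that $V(\rho)<2(1-14\varepsilon)V(\rho/2)$ for all $\rho\in[\rho_0,2\rho_0]$. Then the loss of Algorithm 1, averaged uniformly over these $\rho$, is at most $30\varepsilon^{3/2}$.

The set $\Lambda^*$ is a single point for Lebesgue-almost every instance. Indeed, the concave function $V$ is differentiable almost everywhere, and rescaling the consumptions of a resource is the same as changing its budget. Part (b) needs no uniqueness assumption and is uniform in the number of actions.

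## 6 Impossibility results under drift

Our lower bounds use a *two-phase adversary*. It draws a uniform sign $\omega\in\{+1,-1\}$. The first $\tau T$ rounds are i.i.d. with means $J_0$, independently of $\omega$. Given $\omega$, the remaining rounds are i.i.d. with means $J_\omega$. We ignore the rounding of $\tau T$, which changes rewards by $O(1)$. The proofs for this section are in Appendix C.

**Lemma 6.1.** Let $\lambda^+,\lambda^-\ge0$ have average $\bar\lambda$. Against a two-phase adversary, every algorithm satisfies
$$\frac{\mathbb E[\mathtt{REW}]}T\le\tau D_{J_0}(\bar\lambda)+(1-\tau)\,\mathbb E_\omega\big[D_{J_\omega}(\lambda^\omega)\big]+O(1/T).$$

In effect, the player must trade at the average shadow price during the first phase. The benchmark is chosen with knowledge of $\omega$, so it can shift its spending toward the phase with the higher price.

**Theorem 6.2.** For every $I$ and $\varepsilon$, one can add at most two actions to $I$, without changing its value function, so that the resulting instance $I'$ has
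$$\ell_{I'}(\varepsilon)\ge\frac{\varepsilon}{48}\big(w(\varepsilon)+\nu(\varepsilon/12)\big).$$

Thus Theorem 5.4 is, up to absolute constants, the best guarantee that can be stated in terms of the value function. This holds for any number of resources, and even for algorithms that know the instance and $\varepsilon$.

We next consider dynamic pricing with limited supply [BZ09, BDKS15], where no actions need to be added. A seller has $\rho T$ items and posts a price $y$ in each round. The buyer accepts with probability $q_t(y)$, so $c_t(y)=q_t(y)$ and $r_t(y)=yq_t(y)$. The adversary chooses the buyer's value distribution, subject to $|q_t-q|\le\varepsilon q$ for a reference demand curve $q:[0,1]\to[0,1/2]$.

**Theorem 6.3.** Let $q$ be $C^2$ with $q'<0$ and $q(1)=0$. Suppose that the revenue curve $F(b)=b\,q^{-1}(b)$ has $F''<0$, and that the supply binds: $\rho<q(0)$ and $F'(\rho)>0$. Let the allowed prices be the multiples of $h$ in $(0,1)$, where $h\le\varepsilon^2$. Then for small $\varepsilon$ the optimal loss is $\Theta(\varepsilon^{3/2})$, and Algorithm 1 attains it. The constants depend only on $q$ and $\rho$.

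The exponent arises because a change of size $\varepsilon$ in a strictly concave revenue curve can move its slope by order $\sqrt\varepsilon$. It moves the sales at a fixed price by order $\varepsilon$, and the loss is the product of the two.

## 7 Improved guarantee for a fixed instance

When shadow prices are not unique, $w(\varepsilon)$ does not tend to zero and Theorem 5.4 gives only a linear loss. For a fixed instance this need not be optimal, since the actions added in Theorem 6.2 may be absent. In this section we find the right order for every instance. Constants may depend on $I$ and $\rho$, and the proofs are in Appendix D.

**Definition 7.1.** An action $a$ is *undecided* if $p(a)$ is not constant over $p\in P^*$. A resource $i$ is *undecided* if $\lambda_i$ is not constant over $\lambda\in\Lambda^*$. The instance is *coupled* if $c_i(a)>0$ for some undecided $a$ and undecided $i$. It is *slack* if every action of maximum reward consumes strictly less than $\rho$ of every resource.

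Our second algorithm plays only optimal solutions of $I$ and lets the budget imbalance accumulate. It then settles the imbalance in a short final phase.

> **Algorithm 2 (settling at the end).** The input is $I$ and $\varepsilon$. Fix $\lambda^0\in\Lambda^*$, and let $\xi=\sqrt{2T\ln(8dT)}$ and $N=\lceil H(\varepsilon T+2\xi)\rceil$.
>
> 1. In rounds $t\le T-N$, run EXP3.P with the vertices of $P^*$ as its actions. When it selects $p_t$, play $A_t\sim p_t$ and give it the reward $R_t(A_t)-\lambda^0\cdot C_t(A_t)$.
> 2. Compute $Z=\sum_{t\le T-N}(C_t(A_t)-c(p_t))$ and $z=(Z+(\varepsilon N+\xi)\mathbf 1)/N$.
> 3. In the last $N$ rounds, play an optimal distribution for $V(\rho\mathbf 1-z)$, or $\bot$ if that program is infeasible.

**Lemma 7.1.** If $I$ is neither idle nor coupled, then against every $\varepsilon$-drift of $I$, Algorithm 2 achieves
$$\mathbb E[\mathtt{OPT_{FD}}-\mathtt{REW}]=O\big(\varepsilon^2T+\sqrt{T\log T}\big).$$

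The imbalance is settled at some price vector in $\Lambda^*$ that the player cannot predict. If $I$ is not coupled, however, all vectors in $\Lambda^*$ rank the distributions of $P^*$ in the same way, so she can learn with any one of them. If $I$ is coupled, the adversary can make the right choice in the first phase depend on the final price, and a linear loss results.

**Theorem 7.2.** For every instance $I$, as $\varepsilon\to0$,
$$\ell_I(\varepsilon)=\begin{cases}0&\text{if } I\text{ is slack},\\ \Theta(\varepsilon)&\text{if } I\text{ is idle or coupled},\\ \Theta(\varepsilon^2)&\text{otherwise.}\end{cases}$$

The cases are disjoint, since a slack instance is not idle and has $\Lambda^*=\{0\}$. Algorithm 1 attains the stated order whenever $\Lambda^*$ is a single point. Our last theorem describes what a player must know to attain it everywhere.

**Theorem 7.3.**

(a) For $\varepsilon\le1/70$, there is an algorithm that is told only $\varepsilon$ and has loss at most $\ell_I(7\varepsilon)$ at every $I$.

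(b) No algorithm that is told neither $I$ nor $\varepsilon$ has loss $o(\varepsilon)$ at every $I$ with $\ell_I(\varepsilon)=\Theta(\varepsilon^2)$. This holds already for one resource.

The algorithm in (a) is not claimed to be computationally efficient.

## A Deferred proofs of Section 4

**Proof of Lemma 4.1.** Apply the EXP3.P bound in each batch, and the Azuma–Hoeffding inequality to each action in each batch. By a union bound, with probability $1-\delta$ every $j$ satisfies
$$G_j(\lambda_j)\ge|\mathcal T_j|\,D_{I_j}(\lambda_j)-E_1\ge|\mathcal T_j|\,v_j-E_1,\qquad E_1=O\big(\rho^{-1}\sqrt{Kn\log(T/\delta)}\big).$$
Let $k$ be the number of batches completed by round $T_A$. For every $\lambda$ in its domain, Hedge guarantees
$$\sum_{j\le k}G_j(\lambda_j)\le\sum_{j\le k}G_j(\lambda)+E_2,\qquad E_2=O\big(\rho^{-1}n\sqrt{m\log(d+1)}\big).$$

If $k=m$, take $\lambda=0$, for which $\sum_{j\le k}G_j(\lambda)=\mathtt{REW}$. If $k<m$, the first $k$ batches consumed more than $B-n$ of some resource $i$. Taking $\lambda=e_i/\rho$ and using $v_j\le1$ gives
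$$\sum_{j\le k}G_j(\lambda)\le\mathtt{REW}-(T-kn)+\frac n\rho\le\mathtt{REW}-\sum_{j>k}|\mathcal T_j|v_j+\frac n\rho.$$
In both cases $\mathtt{REW}\ge\sum_j|\mathcal T_j|v_j-mE_1-E_2-n/\rho$. Substituting $n$ and $m=\lceil T/n\rceil$ proves the lemma. ∎

## B Deferred proofs of Section 5

We use $\kappa^2\le1+5\varepsilon$, $\kappa-1/\kappa\le5\varepsilon$, $\kappa^{-2}\ge1-4\varepsilon$ and $5\kappa\le7$, all of which hold for $\varepsilon\le1/10$.

**Proof of Lemma 5.1.** For every action,
$$r(a)-\kappa\lambda\cdot c(a)\le\frac{r_J(a)-\lambda\cdot c_J(a)}{1-\varepsilon}\le\kappa\mu_J(\lambda).$$
Hence $D(\kappa\lambda)\le\kappa D_J(\lambda)=\kappa v_J\le\kappa^2v\le(1+5\varepsilon)v$. ∎

**Proof of Lemma 5.2.** Let $p$ be optimal for $\bar I$. Let $\lambda^{(j)}$ minimize $D_{I_j}$, and set $\bar\lambda=\sum_j\pi_j\lambda^{(j)}$. Since $c_{\bar I}(p)\le\rho\mathbf 1$,
$$v_j=D_{I_j}(\lambda^{(j)})\ge r_{I_j}(p)-\lambda^{(j)}\cdot\big(c_{I_j}(p)-c_{\bar I}(p)\big).$$
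Averaging over $j$ and recentering gives
$$\bar v-\sum_j\pi_jv_j\le\sum_j\pi_j\lambda^{(j)}\cdot\big(c_{I_j}(p)-c_{\bar I}(p)\big)=\sum_j\pi_j\big(\lambda^{(j)}-\bar\lambda\big)\cdot\big(c_{I_j}(p)-c(p)\big).$$
By Lemma 5.1, $|\lambda^{(j)}-\bar\lambda|\le v\,w(5\varepsilon)/(\kappa\rho)$. Also $\|c_{I_j}(p)-c(p)\|_\infty\le\varepsilon\|c(p)\|_\infty\le\kappa\varepsilon\rho$. So the sum is at most $\varepsilon v\,w(5\varepsilon)\le5\varepsilon v\,w(\varepsilon)$. ∎

**Proof of Lemma 5.3.** Let the benchmark stop at $T^*=xT$, and put $y=1-x$. Let $J$ be the average instance of the first $T^*$ rounds, so that $\mathtt{OPT_{FD}}/T=\phi_J(x)$. Every later round is within a factor $\kappa$ of $J$. Therefore
$$r_{\bar I}\ge\big(1-y(1-1/\kappa)\big)r_J,\qquad c_{\bar I}\le\big(1+y(\kappa-1)\big)c_J.$$
By (2), $\bar v\ge(1-5\varepsilon y)\phi_J(1)$. It follows that
$$\phi_J(x)-\bar v\le5\varepsilon y\,\phi_J(1)\le7\varepsilon yv.$$

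It remains to show that $\phi_J(x)>\bar v$ implies $y\le\nu(14\varepsilon)$. In that case $y>0$ and $(\phi_J(1)-\phi_J(x))/y<5\varepsilon\phi_J(1)$. By concavity,
$$\phi_J(2)-\phi_J(x)\le(2-x)\,5\varepsilon\,\phi_J(1)\le10\varepsilon\,\phi_J(2).$$
Hence $\phi(x)\ge\kappa^{-2}(1-10\varepsilon)\phi(2)\ge(1-14\varepsilon)\phi(2)$, as required. ∎

**Proof of Corollary 5.5.** (a) By (4), $w(\varepsilon)\le2H\rho\varepsilon$. If $\phi(x)\ge(1-s)\phi(2)$, some feasible $p$ has $p(\bot)\ge1-x$ and $r(p)\ge v-s$. No point of $P^*$ plays $\bot$, so (3) gives $1-x\le Hs$. Thus $\nu(s)\le Hs$, and Theorem 5.4 applies.

(b) The hypothesis gives $\nu(14\varepsilon)=0$. Let $u=\rho_0\sqrt\varepsilon$ and $g(b)=V(b)-V(b-u)$. For $b\ge\rho_0$, concavity shows that $g$ is nonincreasing and lies in $[0,\sqrt\varepsilon\,V(\rho_0)]$.

For $\lambda,\lambda'\in\Lambda(\varepsilon)$, equation (1) gives $V(\rho-u)\le(1+\varepsilon)v-\lambda u$ and $V(\rho+u)\le(1+\varepsilon)v+\lambda'u$. Adding them gives $(\lambda-\lambda')u\le2\varepsilon v+g(\rho)-g(\rho+u)$. Hence
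$$w(\varepsilon)\le\frac2{\sqrt\varepsilon}\Big(2\varepsilon+\frac{g(\rho)-g(\rho+u)}{V(\rho_0)}\Big).$$
The average of $g(\rho)-g(\rho+u)$ over $[\rho_0,2\rho_0]$ is at most $\rho_0^{-1}\int_{\rho_0}^{\rho_0+u}g\le\varepsilon V(\rho_0)$. So $w(\varepsilon)$ averages at most $6\sqrt\varepsilon$, and Theorem 5.4 gives the claim. ∎

## C Deferred proofs of Section 6

**Proof of Lemma 6.1.** The indicator $X_t$ of the event $t\le T_A+1$ is determined before round $t$. We have $\sum_tX_tC_t(A_t)\le(B+1)\mathbf 1$, so
$$\mathtt{REW}\le(B+1)|\lambda^\omega|+\sum_tX_t\big(R_t(A_t)-\lambda^\omega\cdot C_t(A_t)\big).$$
In the first phase, $(X_t,A_t,R_t,C_t)$ is independent of $\omega$, so each summand has expectation at most $\mu_{J_0}(\bar\lambda)$. In the second phase, each has expectation at most $\mu_{J_\omega}(\lambda^\omega)$ given $\omega$. Finally, $\mathbb E|\lambda^\omega|=|\bar\lambda|$. ∎

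**Proof of Theorem 6.2.** Adding an action with consumption $b$ and reward $V(b)$ does not change $\mu$, and hence does not change $V$. We give one construction with loss at least $\varepsilon w(\varepsilon)/24$ and one with loss at least $\varepsilon\nu(\varepsilon/12)/24$. The better of the two proves the theorem. Let $\eta=\varepsilon/3$.

*First construction.* Add two actions $a^+,a^-$, each with reward $v$ and consumption $\rho\mathbf 1$. Choose $\lambda^\pm\in\Lambda(\varepsilon/2)$ at maximum distance. Let $u=\eta\rho\operatorname{sign}(\lambda^+-\lambda^-)$, taken coordinatewise, and let $v'=(1+\varepsilon/2)v$. Take $\tau=1/2$ and perturb only the following entries.

- In $J_0$, action $a^\pm$ has consumption $\rho\mathbf 1\mp u$ and reward $v'\mp\bar\lambda\cdot u$.
- In $J_\omega$, action $a^\omega$ has consumption $\rho\mathbf 1+\omega u$ and reward $v'+\omega\lambda^\omega\cdot u$.

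Every $\lambda\in\Lambda(\varepsilon/2)$ has $|\lambda\cdot u|\le\eta v'\le\varepsilon v/2$, so this is an $\varepsilon$-drift. Since $\bar\lambda,\lambda^\pm\in\Lambda(\varepsilon/2)$, we get $D_{J_0}(\bar\lambda)=D_{J_\omega}(\lambda^\omega)=v'$. By Lemma 6.1, the player earns at most $v'+o(1)$ per round.

Always playing $a^\omega$ is feasible, and its reward per round is
$$v'+\tfrac14(\lambda^+-\lambda^-)\cdot u=v'+\tfrac\eta4\,w(\varepsilon/2)\,v\ge v'+\tfrac\varepsilon{24}\,w(\varepsilon)\,v.$$

*Second construction.* Let $s=\varepsilon/12$ and assume $\nu(s)>0$. Put $x=1-\nu(s)/2\ge1/2$ and $\Phi=\phi(2)\ge v$. By monotonicity, $\phi(x)\ge(1-s)\Phi$.

Choose $\lambda$ with $\Phi=\rho|\lambda|+2\mu(\lambda)$. By (1), $\phi(x)\le\rho|\lambda|+x\mu(\lambda)\le\Phi$. The first inequality implies $\mu(\lambda)\le s\Phi$. The second lets us choose $\lambda^\omega\ge\lambda$ with
$$\rho|\lambda^\omega|+x\mu(\lambda)=(1+\eta+\omega\eta)\Phi.$$

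Add an action $a$ with consumption $\rho\mathbf 1/x$ and reward $\phi(x)/x$. Take $\tau=x$ and perturb only the reward of $a$. It is $(1+\eta)\Phi/x$ in $J_0$ and $(1+\eta+\omega\eta)\Phi/x$ in $J_\omega$. This is an $\varepsilon$-drift because $(1+2\eta)/(1-s)\le1+\varepsilon$.

By construction, $\mu_{J_0}(\bar\lambda)=\mu_{J_\omega}(\lambda^\omega)=\mu(\lambda)$. By Lemma 6.1, the player earns at most $(1+\eta)\Phi+(1-x)\mu(\lambda)+o(1)$ per round.

If $\omega=-1$, the benchmark can play $a$ until round $xT$ and earn $(1+\eta)\Phi T$. If $\omega=+1$, it can play $a$ with probability $x$ throughout and earn $(1-x)\eta\Phi T$ more. The expected gap per round is therefore at least $(1-x)(\eta/2-s)\Phi\ge\varepsilon\nu(s)v/24$, up to $o(1)$. ∎

**Proof of Theorem 6.3.** *Upper bound.* For $b$ in a fixed neighborhood of $[\rho/2,\rho]$ on which $F$ increases, we have $F(b)-O(h)\le V(b)\le F(b)$. Strict concavity gives $2F(\rho/2)>F(\rho)$, so $\nu(14\varepsilon)=0$ for small $\varepsilon$.

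For $\lambda\in\Lambda(\varepsilon)$, equation (1) gives $V(\rho\pm\sqrt\varepsilon)\le(1+\varepsilon)v\pm\lambda\sqrt\varepsilon$. Expanding $F$ at $\rho$ yields $|\lambda-F'(\rho)|=O(\sqrt\varepsilon)$. Thus $w(\varepsilon)=O(\sqrt\varepsilon)$, and Theorem 5.4 applies.

*Lower bound.* Fix a $C^2$ function $\psi$ supported in $[-1,1]$ with $\psi(0)>0$, $\psi'(0)>0$ and $|\psi''|\le\min|F''|$. For small $\eta>0$ define
$$F_\omega(b)=F(b)+\omega\eta\,\psi\big((b-\rho)/\sqrt\eta\big).$$
This function is concave, and its second derivative is bounded uniformly in $\eta$.

Let $P=q^{-1}$ and $P_\omega(b)=F_\omega(b)/b$. They differ only where $|b-\rho|\le\sqrt\eta$. There they differ by $O(\eta)$ and their derivatives by $O(\sqrt\eta)$. So $P_\omega$ is strictly decreasing, and its inverse $q_\omega$ is a demand curve with $|q_\omega-q|=O(\eta)q$. Taking $\eta$ to be a small constant times $\varepsilon$ makes $q_\omega$ admissible.

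Use $q$ in the first half of the rounds and $q_\omega$ in the second. Let
$$\lambda^\omega=F_\omega'(\rho)=F'(\rho)+\omega\sqrt\eta\,\psi'(0)>0,$$
so that $\bar\lambda=F'(\rho)$. Concavity gives $D_{J_0}(\bar\lambda)\le F(\rho)$ and $D_{J_\omega}(\lambda^\omega)\le F_\omega(\rho)$. By Lemma 6.1, the player earns at most $F(\rho)+o(1)$ per round.

Now consider the function $u\mapsto P(\rho-u)-P_\omega(\rho+u)$. It equals $-\omega\eta\psi(0)/\rho$ at $0$, and its derivative lies between two positive constants. So it has a root $u$ with $\omega u>0$ and $|u|=\Theta(\eta)$.

The fixed price $P(\rho-u)$ sells at rate $\rho-u$ in the first half and $\rho+u$ in the second, so it is feasible. Its revenue per round is
$$\frac{F(\rho-u)+F_\omega(\rho+u)}2\ge\frac{F(\rho)+F_\omega(\rho)}2+\frac{\omega u\sqrt\eta\,\psi'(0)}2-O(\eta^2).$$
Rounding the price up to the grid preserves feasibility and costs $O(h)=O(\varepsilon^2)$. Averaging over $\omega$ gives $F(\rho)+\Omega(\varepsilon^{3/2})$. ∎

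## D Deferred proofs of Section 7

**Proof of Lemma 7.1.** We may assume $N<T$, since otherwise the bound holds for any play. For $\lambda\in\Lambda^*$ define
$$E_t(p,\lambda)=(r_t-r)(p)-\lambda\cdot(c_t-c)(p).$$
This is linear in $p$, with coefficients of size $O(\varepsilon)$.

By Azuma–Hoeffding and the EXP3.P bound, the following two events hold with probability $1-O(1/T)$. First, in each phase, the total reward and the total consumption of each resource are within $\xi$ of the sums of their conditional means given the distributions played. Second, writing $L_t=r_t-\lambda^0\cdot c_t$,
$$\sum_{t\le T-N}\big(L_t(p)-L_t(p_t)\big)\le O(\xi)\qquad\text{for all }p\in P^*.\tag{5}$$
Failure contributes $O(1)$ to the expected regret, so we assume both events.

*The player's reward.* We have $\|Z\|_\infty\le\varepsilon(T-N)+\xi$. Hence $\|z\|_\infty\le1/H\le\rho/2$, and the program in step 3 is feasible. The total consumption is at most
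$$(T-N)\rho\mathbf 1+Z+N(\rho\mathbf 1-z)+(\varepsilon N+\xi)\mathbf 1=B\mathbf 1,$$
so $T_A=T$.

By (1), $V(\rho\mathbf 1-z)=D(\lambda')-\lambda'\cdot z$ for some $\lambda'\ge0$. Let $\lambda$ be a nearest point of $\Lambda^*$ to $\lambda'$. By (4),
$$V(\rho\mathbf 1-z)\ge v-\lambda\cdot z+|\lambda'-\lambda|\big(1/H-\|z\|_\infty\big)\ge v-\lambda\cdot z.$$
We also have $\mathtt{REW}\ge\sum_{t\le T-N}r_t(p_t)+NV(\rho\mathbf 1-z)-\varepsilon N-2\xi$. Now substitute the definition of $z$, and use $r(p_t)=v$ and the fact that $Z$ is within $\xi$ of $\sum_{t\le T-N}(c_t-c)(p_t)$ in each coordinate. This gives
$$\mathtt{REW}\ge vT+\sum_{t\le T-N}E_t(p_t,\lambda)-O(\varepsilon N+\xi).\tag{6}$$

*The benchmark.* Let $(A^*,T^*)$ be optimal, $x=T^*/T$ and $p=xA^*+(1-x)\bot$. Then $c(p)\le\rho\mathbf 1/(1-\varepsilon)$. Since $\mathtt{OPT_{FD}}\ge vT/\kappa$, we also have $r(p)\ge v-O(\varepsilon)$. By (3), some $p^*\in P^*$ has $|p-p^*|=O(\varepsilon)$.

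As $I$ is not idle, $p^*(\bot)=0$. Hence $1-x=O(\varepsilon)$ and $|A^*-p^*|=O(\varepsilon)$. With the same $\lambda$ as in (6),
$$\begin{aligned}\mathtt{OPT_{FD}}&\le B|\lambda|+\sum_{t\le T^*}(r_t-\lambda\cdot c_t)(A^*)\le vT+\sum_{t\le T^*}E_t(A^*,\lambda)\\&\le vT+\sum_{t\le T-N}E_t(p^*,\lambda)+O(\varepsilon^2T+\varepsilon N).\end{aligned}\tag{7}$$

*Comparison.* As $I$ is not coupled, every product
$$(\lambda_i-\lambda^0_i)\,\big(c_{t,i}(a)-c_i(a)\big)\,\big(p^*(a)-p_t(a)\big)$$
has a zero factor. By complementary slackness, $r-\lambda^0\cdot c$ is constant on $P^*$. These two facts give, in order,
$$E_t(p^*,\lambda)-E_t(p_t,\lambda)=E_t(p^*,\lambda^0)-E_t(p_t,\lambda^0)=L_t(p^*)-L_t(p_t).$$
Subtracting (6) from (7) and applying (5) bounds the regret by $O(\varepsilon^2T+\varepsilon N+\xi)=O(\varepsilon^2T+\xi)$. ∎

The quadratic lower bound needs a nearby instance with a nonzero price vector that stays optimal over an interval of budgets.

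**Lemma D.1.** If $I$ is not slack, there is $\gamma>0$ with the following property. For every small $\eta>0$, there are an instance $J=(r',c)$ with $\|r'-r\|_\infty\le\eta$ and a vector $\lambda\ge0$ with $\gamma\eta\le|\lambda|\le1/\gamma$ such that
$$V_J(t\rho\mathbf 1)=t\rho|\lambda|+\mu_J(\lambda)\qquad\text{for all }t\in[1-\gamma,1].$$

**Proof.** We decrease $\gamma$ as needed. The function $f(t)=V(t\rho\mathbf 1)$ is piecewise linear, so it is affine on some interval $[1-\gamma,1]$. A dual solution that is optimal at an interior point is optimal on the whole interval, because its objective is an affine majorant of $f$ that touches $f$ there. If the slope is positive, take $J=I$ and this dual solution.

Otherwise, concavity and monotonicity give $f(1-\gamma)=v=\max_ar(a)$. Let $S$ be the set of actions of maximum reward. Since $I$ is not slack, some $a\in S$ has $c_i(a)\ge\rho$ for some $i$. For $t\ge1-\gamma$ define
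$$g(t)=\max\{p(a):p\in\Delta(S),\ c(p)\le t\rho\mathbf 1\}.$$
This function is concave and piecewise linear. It is less than $1$ for $t<1$ and equals $1$ for large $t$. So we may assume that it is affine with positive slope on $[1-\gamma,1]$. As above, there is a nonzero $\zeta\ge0$ such that, on this interval,
$$g(t)=t\rho|\zeta|+\max_{b\in S}\{\mathbb 1[b=a]-\zeta\cdot c(b)\}.$$

Obtain $J$ by raising $r(a)$ by $\eta$, and set $\lambda=\eta\zeta$. For small $\eta$, the maximum defining $\mu_J(\lambda)$ is attained in $S$. Therefore
$$t\rho|\lambda|+\mu_J(\lambda)=v+\eta g(t)\le V_J(t\rho\mathbf 1).$$
The reverse inequality follows from (1). ∎

**Proof of Theorem 7.2.** *Upper bounds.* Theorem 5.4 gives $O(\varepsilon)$ for every instance, and Lemma 7.1 gives $O(\varepsilon^2)$ in the third case. If $I$ is slack and $\varepsilon$ is small, an action of maximum reward is feasible in every $\varepsilon$-close instance. Then $T\sum_j\pi_jv_j\ge\mathtt{OPT_{FD}}$, so Lemma 4.1 gives $\ell_I(\varepsilon)\le0$. Lemma 6.1 with $J_0=J_\omega=I$ shows that $\ell_I(\varepsilon)\ge0$.

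*Lower bound for idle instances.* Write some $p\in P^*$ as $xA+(1-x)\bot$ with $0<x<1$, and take $\lambda\in\Lambda^*$. Let $\tau=x$ and $J_0=I$. Obtain $J_\omega$ by multiplying all rewards by $1+\omega\varepsilon$, and let $\lambda^\omega=(1+\omega\varepsilon)\lambda$. Lemma 6.1 bounds the player's reward per round by $v+o(1)$.

If $\omega=-1$, playing $A$ until round $xT$ earns $vT$. If $\omega=+1$, playing $p$ throughout earns $(1+\varepsilon(1-x))vT$. Thus $\ell_I(\varepsilon)\ge\varepsilon(1-x)/2$.

*Lower bound for coupled instances.* Let $a$ and $i$ be undecided with $c_i(a)>0$. Let $\lambda^+$ and $\lambda^-$ maximize and minimize $\lambda_i$ over $\Lambda^*$, and put $\theta=\lambda_i^+-\lambda_i^->0$. Let $p_{\max}>p_{\min}$ be the extreme values of $p(a)$ over $P^*$. Take $\tau=1/2$, let $\eta$ be a small constant times $\varepsilon$, and define the following $\varepsilon$-close instances.

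- $J_0$ raises $c_i(a)$ by $\eta$ and $r(a)$ by $\eta\bar\lambda_i$.
- $J_+$ equals $I$.
- $J_-$ lowers $c_i(a)$ by $\eta$ and $r(a)$ by $\eta\lambda_i^-$.

Then $D_{J_0}(\bar\lambda)=D_{J_\omega}(\lambda^\omega)=v$, so the player earns at most $v+o(1)$ per round.

If $\omega=-1$, the average instance $\bar I$ is $I$ with $r(a)$ raised by $\eta\theta/4$. Hence $\bar v\ge v+\eta\theta p_{\max}/4$.

If $\omega=+1$, let $\lambda$ minimize $D_{\bar I}$. Lemma 5.1 and (4) give $\lambda_i\le\lambda_i^++O(\varepsilon)$. For $p\in P^*$ with $p(a)=p_{\min}$,
$$\bar v\ge r_{\bar I}(p)+\lambda\cdot\big(\rho\mathbf 1-c_{\bar I}(p)\big)\ge v+\tfrac\eta2\,p_{\min}(\bar\lambda_i-\lambda_i)\ge v-\tfrac{\eta\theta}4\,p_{\min}-O(\varepsilon^2).$$
So the expected benchmark per round is at least $v+\eta\theta(p_{\max}-p_{\min})/8-O(\varepsilon^2)=v+\Omega(\varepsilon)$.

*Lower bound for all instances that are not slack.* Take $J=(r',c)$ and $\lambda$ from Lemma D.1. Let $\tau=1/2$ and define
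$$k=1+2\eta,\qquad k_\omega=k+\omega\eta,\qquad\beta=\gamma\eta/|\lambda|\le1,\qquad\lambda^\omega=(1+\omega\beta)\lambda/k.$$
Let $J_0=(r',kc)$. Give $J_\omega$ the consumptions $(k+2\omega\eta)c$, and define its rewards by
$$r_{J_\omega}-\lambda^\omega\cdot c_{J_\omega}=r'-\lambda\cdot c.$$
These rewards differ from $r'$ by $O((\beta+\eta)|\lambda|)=O(\eta)$, and the null action is unchanged. So we have an $\varepsilon$-drift when $\eta$ is a small constant times $\varepsilon$. By Lemma 6.1, the player earns at most $\mu_J(\lambda)+\rho|\lambda|/k+o(1)$ per round.

The average consumptions are $k_\omega c$, so an optimal distribution $p^\omega$ for $V_J(\rho\mathbf 1/k_\omega)$ is feasible for the benchmark. For small $\eta$ we have $1/k_\omega\in[1-\gamma,1]$. Complementary slackness then gives
$$(r'-\lambda\cdot c)(p^\omega)=\mu_J(\lambda),\qquad\lambda\cdot c(p^\omega)=\rho|\lambda|/k_\omega.$$
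The reward per round of $p^\omega$ is therefore
$$\mu_J(\lambda)+\frac{\rho|\lambda|}{k_\omega}\cdot\frac{k+(1+\omega\beta)(k+2\omega\eta)}{2k}=\mu_J(\lambda)+\frac{\rho|\lambda|}k\Big(1+\frac{\omega\beta}2+\frac{\beta\eta}{2k_\omega}\Big).$$
Its average over $\omega$ exceeds $\mu_J(\lambda)+\rho|\lambda|/k$ by at least $\rho\gamma\eta^2/8=\Omega(\varepsilon^2)$. ∎

**Proof of Theorem 7.3.** (a) Play uniformly at random for $n_0=\lceil\sqrt T\rceil$ rounds. Let $\hat I$ consist of the importance-weighted estimates of the average means, rounded down to multiples of $1/T$ and capped at $1/2$. Zero entries of $I$ are estimated exactly. By Azuma–Hoeffding, $\hat I$ is $2\varepsilon$-close to $I$ with probability $1-o(1)$.

Play $\bot$ until round $t_0=\lceil n_0/\rho\rceil$, so that at least $\rho(T-t_0)$ of each budget remains. On the remaining rounds, run an algorithm whose worst-case expected regret against $4\varepsilon$-drifts of $\hat I$ is within $1$ of the minimum possible.

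If $\hat I$ is $2\varepsilon$-close to $I$, the true adversary is such a drift, and every such drift is a $7\varepsilon$-drift of $I$. The regret on these rounds is then at most $(\ell_I(7\varepsilon)+o(1))vT$. Dropping the first $t_0$ rounds and their share of the budget lowers the benchmark by at most $2t_0=o(T)$.

(b) Let $d=1$ and $\rho=0.2$. Let $I$ have three non-null actions, with (reward, consumption) equal to $(0.3,0.1)$, $(0.4,0.2)$ and $(0.45,0.3)$. Its unique optimal solution is the second action, so $\ell_I(\varepsilon)=\Theta(\varepsilon^2)$. The slope of $V$ is $1$ just below $\rho$ and $1/2$ just above it.

Fix a small $\varepsilon$ and let $J=(r,(1+\varepsilon)c)$. This instance is neither idle nor slack, and it has the unique shadow price $\lambda=1/(1+\varepsilon)$. Hence $\ell_J(\varepsilon')=\Theta(\varepsilon'^2)$ as $\varepsilon'\to0$.

Suppose that an algorithm as in the statement exists. Let the first half of the rounds be deterministic with values $J$, and let $b_T$ be the algorithm's expected consumption per round in that half. If the second half is deterministic with values $J'$, then
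$$\mathbb E[\mathtt{REW}]/T\le\tfrac12V_J(b_T)+\tfrac12V_{J'}(2\rho-b_T).\tag{8}$$

First obtain $J'$ from $J$ by multiplying all rewards by $1+\omega\varepsilon'$. The benchmark earns at least $(1+\omega\varepsilon'/2)v_J$ per round. By (8) and $V_J(b)\le v_J+\lambda(b-\rho)$, the algorithm falls short by at least $\omega\varepsilon'\lambda(b_T-\rho)/2$ per round. This holds for both signs, and $b_T$ does not depend on $\varepsilon'$. A loss of $o(\varepsilon')$ at $J$ therefore forces $b_T\to\rho$ as $T\to\infty$.

Now take $J'=(r,(1-\varepsilon)c)$. This gives an $\varepsilon$-drift of $I$ whose average instance is $I$, so $\mathtt{OPT_{FD}}\ge vT$. But (8) gives
$$\limsup_{T\to\infty}\frac{\mathbb E[\mathtt{REW}]}T\le\frac12V\Big(\frac\rho{1+\varepsilon}\Big)+\frac12V\Big(\frac\rho{1-\varepsilon}\Big)=v-\frac{\rho\varepsilon}4+O(\varepsilon^2).$$
So the algorithm has loss $\Omega(\varepsilon)$ at $I$, a contradiction. ∎
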